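# Identification of Continuous-time Hammerstein Systems With Bounded Nonlinearity From a Scatter Plot

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A continuous-time Hammerstein system with a bounded nonconstant characteristic and a nonzero integrable impulse response is observed through simultaneous input-output pairs, which may be arbitrarily far apart in time. For an Ornstein–Uhlenbeck input with known time constant, the distribution of a single pair determines both subsystems up to the usual constants, although the distribution of the independent output noise is unknown. This holds within each of two classes. In the first, the characteristic has a limit at infinity other than the midpoint of its range. In the second, the impulse response has an integrable derivative and is nonzero at the origin. In the first class, under bounded mixing noise, an algorithm without time stamps or tuning parameters recovers the step response, up to scale and offset, for every sampling with infinite horizon. On a finite horizon no algorithm converges for the whole class. For saturating characteristics, nonnegative impulse responses and suitable noise, the best rate under sparse sampling is logarithmic.**

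*Keywords*— **Hammerstein system, nonparametric identification, identifiability, sampling, extreme values.**

## I. Introduction

A Hammerstein system passes its input $U$ through a static characteristic $m$ and then through a linear filter with impulse response $k$. Greblicki [1] estimated $m$ from pairs $(U(t_i),Y(t_i+\lambda))$, where $Y$ is the noisy output, and asked which sequences $\{t_i\}$ permit identification; see [2] for the surrounding theory. His off-line kernel algorithm converges if $n$ times the smallest gap among the first $n$ instants tends to infinity. His argument fails for a finite horizon and also for $t_n=\ln n$, and it does not recover $k$. It also needs an ideally white input. For a correlated input, the regression of output on input mixes $m$ and $k$ and in general determines neither.

The classical remedy is to use cross-moments at many lags [3]. Results on slow sampling [4], [5] likewise relate observations made at different known times. However, [1] admits sequences such as $t_n=n^2$, for which the pairs become asymptotically independent. What remains is a scatter plot, that is, the distribution of one pair.

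We show that this distribution can determine the whole system. For bounded $m$ and an Ornstein–Uhlenbeck input, either a condition on $m$ at infinity or a condition on $k$ near the origin, together with its regularity, suffices (Theorem 2). If both hold, the input may contain an unknown bounded drift. Some smooth Gaussian inputs are covered when $m$ is nondecreasing and $k\ge0$ (Theorem 3). Under the noise and prior assumptions of Theorems 1 and 4, our algorithms converge for every sampling with infinite horizon, and an infinite horizon is necessary.

The closest results concern inference from stationary distributions. Linear drifts are identified in [6] and nonparametric drifts of acyclic structure in [7], in both cases from the distribution of the whole finite-dimensional state. In [8], a balance of probability fluxes gives reaction rates in a partly observed network. Here the state may be infinite-dimensional, only two scalars are seen, and the entire memory of the system is recovered.

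Several ideas are borrowed. Lemma 4 starts from a flux balance, as does [8]. The link between stationary tails and least-energy paths is that of [9], and the link between tails and the shape of a sample cloud is that of [10]. Lemma 5 extends the Gaussian cross-moment identities used in [3] to complex orders. Theorem 6 adapts the dimension counts of [11], [12].

## II. Statement of the problem

The system is described by
$$W(t)=\int_0^\infty k(s)\,m(U(t-s))\,ds,\qquad Y(t)=W(t)+Z(t). \tag{1}$$
Throughout, $k\in L^1(0,\infty)$ and $m$ is a bounded Borel function. The step response is $S(t)=\int_0^tk$. The system is *nondegenerate* if $k\ne0$ and $m$ is not constant almost everywhere (a.e.). Two systems are *equivalent* if $\tilde k=ck$ and $\tilde m=m/c+d$ a.e., where $c\neq0$ and $d\int_0^\infty k=0$. Equivalent systems have the same output.

Let $B$ be a Brownian motion with respect to a filtration $\{\mathcal F_t;t\in\mathbb R\}$. Except in Lemma 5 and Theorem 3, the input is
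$$U(t)=X(t)+\int_{-\infty}^te^{s-t}b(s)\,ds,\qquad X(t)=\sqrt2\int_{-\infty}^te^{s-t}dB(s), \tag{2}$$
where $b$ is progressively measurable and $|b|\le b_0$. Neither $b$ nor $b_0$ is known. Thus $dU=(b-U)dt+\sqrt2\,dB$ and $|U-X|\le b_0$.

For $b=0$ we have the Ornstein–Uhlenbeck input. In general $U$ need not be Gaussian or Markov. Its time constant is our unit of time. That unit must be known, since rescaling time does not change a scatter plot. By Girsanov's theorem, for $r<t$ and $D\in\mathcal F_r$ with $P(D)>0$,
$$P(D\cap\{U(t)\in A\})>0\iff A\text{ has positive Lebesgue measure}. \tag{3}$$

The noise $Z$ is stationary, has zero mean and finite variance, and is independent of the input and of $\mathcal F_\infty$. Its distribution is unknown. For convergence of algorithms we use the mixing condition
$$\operatorname{cov}[h(Z(0)),h(Z(t))]\to0\quad\text{as }t\to\infty \tag{4}$$
for every bounded complex Borel function $h$.

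We observe $(U_i,Y_i)=(U(t_i),Y(t_i))$, $i\le n$, at deterministic instants $0\le t_1<t_2<\cdots$. Let $N_n$ be the number of intervals $[j,j+1)$, $j$ an integer, that contain one of $t_1,\dots,t_n$. The horizon is infinite if and only if $N_n\to\infty$. We put
$$a_n=\sqrt{2\ln N_n},\qquad \sigma(t)=\sqrt{1-e^{-2t}}.$$

The essential supremum and infimum of $m$ are $\overline m,\underline m$, and those of $Z(0)$ are $\overline z,\underline z$. By (3), we may assume $\underline m\le m\le\overline m$ everywhere. Let $H(c)=\max(c\overline m,c\underline m)$. If $m_\infty=\lim_{u\to\infty}m(u)$ exists, let
$$\kappa=m_\infty-\tfrac12(\overline m+\underline m).$$
We have $\kappa\ne0$ for every nonconstant monotone $m$. For odd $m$, as in [1], $\kappa=m_\infty$.

The letters $U,W,Y,Z$ without an argument also denote values at time zero. "With high probability" means with probability tending to one.

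## III. Algorithms

Regression alone is insufficient. For $b=0$,
$$E\{Y|U=u\}=\int_0^\infty k(t)(P_tm)(u)\,dt,$$
where $P_t$ is the transition semigroup of $X$. Delaying $k$ by $d$ has the same effect on this function as replacing $m$ by $P_dm$.

We use the edge of the scatter plot instead. The idea, made precise in Section IV, is that an input found above $\sigma(t)a_n$ has been large for about the last $t$ time units, while its earlier course is unrestricted. The system has then undergone a step test of duration $t$, and $W$ lies between
$$\underline w(t)=m_\infty S(t)-\int_t^\infty H(-k(s))\,ds\quad\text{and}\quad\overline w(t)=m_\infty S(t)+\int_t^\infty H(k(s))\,ds.$$
These continuous functions satisfy
$$\frac{\overline w(t)+\underline w(t)}2=\frac{\overline m+\underline m}2\int_0^\infty k+\kappa S(t),\qquad \overline w(t)-\underline w(t)=(\overline m-\underline m)\int_t^\infty|k|. \tag{5}$$
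This suggests the midrange algorithm
$$\hat\mu_n(t)=\frac12\Big(\max_{i\in I_n(t)}Y_i+\min_{i\in I_n(t)}Y_i\Big),\qquad I_n(t)=\Big\{i\le n:U_i\ge\sigma(t)\max_{j\le n}U_j\Big\}, \tag{6}$$
with $\hat\mu_n(t)=0$ if $I_n(t)$ is empty. It uses neither the instants nor the order of the pairs.

The second algorithm, for $b=0$, estimates both subsystems and admits unbounded noise. Let $f$ be the standard normal density. Let $\mathcal S$ be a class of systems compact in $L^1(0,\infty)\times L^1(f)$, and $\mathcal N$ the set of zero-mean distributions with variance at most a given number. Denote by $\chi_{k,m,\nu}$ the characteristic function of $(U,Y)$ when the noise has distribution $\nu$.

Keep the first pair from each of the $N_n$ occupied intervals, and let $\hat\chi_n$ be the empirical characteristic function of these pairs. The estimate $(\hat k_n,\hat m_n,\hat\nu_n)$ is the first element of a fixed dense sequence in $\mathcal S\times\mathcal N$ that minimizes
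$$\iint|\chi_{k,m,\nu}(\xi,\omega)-\hat\chi_n(\xi,\omega)|^2e^{-\xi^2-\omega^2}d\xi\,d\omega \tag{7}$$
to within $1/n$.

## IV. Convergence of the midrange algorithm

Lemmas 1 and 2 concern the upper edge. Replacing $k$ by $-k$ gives their counterparts for $\underline w$.

*Lemma 1:* Let $m_\infty$ exist and let $t,\varepsilon>0$. There is $C$ such that, for all $j$ and $x>C$,
$$P\{U(r)\ge x,\ W(r)>\overline w(t)+\varepsilon\text{ for some }r\in[j,j+1]\}\le e^{-(x-C)^2/2\sigma^2(t)}, \tag{8}$$
$$P\{U(r)\ge x\text{ for some }r\in[j,j+1]\}\le e^{-(x-C)^2/2}. \tag{9}$$

*Proof:* We use the Borell–TIS inequality [13, Theorem 2.1.1]. If $\eta$ is a centered continuous Gaussian field on a compact set, with variance at most $v$, then $E\sup\eta<\infty$ and $P\{\sup\eta\ge E\sup\eta+y\}\le e^{-y^2/2v}$ for $y>0$. Applied to $X$, it gives (9).

Choose $R\ge0$ such that $|m(u)-m_\infty|\,\|k\|_1\le\varepsilon$ for $u\ge R$. If $U\ge R$ on $[r-t,r]$, then $W(r)\le\overline w(t)+\varepsilon$. On the event in (8) we therefore have $U(r-s)<R$ for some $s\in[0,t]$, and so
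$$X(r)-e^{-s}X(r-s)\ge x-R-2b_0.$$
The left side is a Gaussian field in $(r,s)$, stationary in $r$, with variance $\sigma^2(s)\le\sigma^2(t)$. This gives (8). ■

*Lemma 2:* Let $m_\infty$ exist and let $t,\varepsilon>0$. There are $T>1$ and $c>0$ such that, for all $r$ and $x\ge0$, on the event $\{|X(r-T)|\le1\}$,
$$P\{U(r)\ge x,\ W(r)\ge\overline w(t)-\varepsilon\mid\mathcal F_{r-T}\}\ge ce^{-(x+2)^2/2\sigma^2(t)}.$$

*Proof:* Take $r=0$. Choose $R$ as above with $\varepsilon/3$ in place of $\varepsilon$, and $T>t+1$ with $2\|m\|_\infty\int_T^\infty|k|\le\varepsilon/3$. By Lemma 6 in the appendix, the event
$$\int_t^Tk(s)m(U(-s))\,ds\ge\int_t^TH(k(s))\,ds-\frac\varepsilon3,\qquad U(-t)\ge e^t(R+b_0+1) \tag{10}$$
has conditional probability bounded away from zero. It belongs to $\mathcal F_{-t}$.

The process $M(s)=\sqrt2\int_{-t}^se^{q}dB(q)$, $-t\le s\le0$, is independent of $\mathcal F_{-t}$. It is a Brownian motion run for total time $\sigma^2(t)$. By the reflection principle,
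$$P\{\min M>-1,\ M(0)\ge x\}=P\{x\le M(0)\le x+2\}\ge\tfrac12e^{-(x+2)^2/2\sigma^2(t)}.$$
Suppose that this event and (10) both occur. Since
$$e^sU(s)\ge e^{-t}U(-t)-b_0+M(s),$$
we have $U\ge R$ on $[-t,0]$ and $U(0)\ge x$. Splitting (1) at $t$ and $T$ gives $W(0)\ge\overline w(t)-\varepsilon$. ■

*Theorem 1:* Let the input be (2), let $m_\infty$ exist, and let the noise be bounded and satisfy (4). If $t_n\to\infty$, then for every $t>0$,
$$\max_{i\in I_n(t)}Y_i\to\overline w(t)+\overline z,\qquad\min_{i\in I_n(t)}Y_i\to\underline w(t)+\underline z$$
in probability. Consequently,
$$\hat\mu_n(t)\to\mu(t):=c_0+\kappa S(t)\quad\text{in probability},$$
where $c_0=\frac12(\overline m+\underline m)\int_0^\infty k+\frac12(\overline z+\underline z)$.

*Proof:* Fix $\tau,\varepsilon>0$. We claim that the following hold with high probability.

(i) If $\gamma>\sigma(\tau)$, no pair has $U_i\ge\gamma a_n$ and $Y_i>\overline w(\tau)+\overline z+\varepsilon$.

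(ii) If $0<\gamma<\sigma(\tau)$, some pair has $U_i\ge\gamma a_n$ and $Y_i\ge\overline w(\tau)+\overline z-2\varepsilon$.

Claim (i) follows by summing (8) over the $N_n$ occupied intervals.

For (ii), take $T$ from Lemma 2 and select sampling instants $r_1<\dots<r_J$ at least $T$ apart, with $J\ge N_n/(T+2)$. Let $\mathcal G_{i-1}$ be generated by $\mathcal F_{r_i-T}$ and the whole noise process, and put
$$D_i=\{|X(r_i-T)|\le1,\ Z(r_i)\ge\overline z-\varepsilon\},$$
$$E_i=D_i\cap\{U(r_i)\ge\gamma a_n,\ W(r_i)\ge\overline w(\tau)-\varepsilon\}.$$
Since $X$ is mixing and (4) holds, $J^{-1}\sum1_{D_i}\to P(D_1)>0$ in mean square. By Lemma 2, on $D_i$,
$$P(E_i|\mathcal G_{i-1})\ge p_n=N_n^{-\gamma^2/\sigma^2(\tau)+o(1)}.$$
As $Jp_n\to\infty$, Lemma 7 in the appendix proves (ii).

From (9), and from (ii) with arbitrarily large $\tau$, we get $\max_jU_j/a_n\to1$ in probability. Now let $0<t'<t<t''$ and $\sigma(t')<\gamma'<\sigma(t)<\gamma''<\sigma(t'')$. With high probability the threshold in (6) lies between $\gamma'a_n$ and $\gamma''a_n$, so that
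$$\overline w(t'')+\overline z-2\varepsilon\le\max_{i\in I_n(t)}Y_i\le\overline w(t')+\overline z+\varepsilon.$$
Continuity of $\overline w$ gives the first limit. The second follows on changing the signs of $k$ and $Z$, and the third from (5). ■

Only integrability of $k$ has been used. Dead times, oscillations, nonminimum phase and infinite order are all admitted.

## V. Recovering both subsystems

In this section the input is stationary. The noise need not be bounded or satisfy (4). A quantity is *determined* if it is obtained from the distribution of $(U,Y)$ by a rule that does not depend on $k$, $m$, $b$ or the noise.

Large inputs reveal the linear subsystem.

*Lemma 3:* If $m_\infty$ exists, the functions $\overline w$ and $\underline w$ are determined.

*Proof:* Both functions tend to $w_\infty=m_\infty\int_0^\infty k$ as $t\to\infty$. Moreover, $P\{U\ge x\}\ge P\{X(0)\ge x+b_0\}$ and $\sigma(t)<1$. Hence (8) and its counterpart for $\underline w$ give
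$$P\{|W-w_\infty|>\varepsilon\mid U\ge x\}\to0\quad\text{as }x\to\infty.$$
The distribution of $Y$ given $U\ge x$ thus converges to that of $w_\infty+Z$. As $EZ=0$, the distribution of $Z$ is determined.

For every Borel set $A$ and small real $\omega$,
$$E\{1_A(U)e^{i\omega W}\}=E\{1_A(U)e^{i\omega Y}\}/Ee^{i\omega Z}.$$
The left side is entire in $\omega$, because $W$ is bounded. The distribution of $(U,W)$ is therefore determined. Finally,
$$\overline w(t)=\sup\Big\{y:\limsup_{x\to\infty}\frac{\ln P\{U\ge x,W\ge y\}}{x^2}>-\frac1{2\sigma^2(t)}\Big\}. \tag{11}$$
Indeed, Lemma 1 excludes every $y>\overline w(t)$. If $y<\overline w(t)$, then $y<\overline w(t'')$ for some $t''>t$, and Lemma 2 at $t''$ shows that $y$ belongs to the set. The function $\underline w$ is treated symmetrically. ■

Large outputs reveal the nonlinear subsystem. For real $\theta$, let $p_\theta$ be the density of the measure
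$$A\mapsto E\{1_A(U)e^{\theta W}\}/Ee^{\theta W}. \tag{12}$$

*Lemma 4:* Let $k$ be absolutely continuous on $[0,\infty)$ with $k'\in L^1$. Then $p_\theta$ is determined, positive and locally absolutely continuous. For every $\phi\in C_c^\infty(\mathbb R)$,
$$\lim_{\theta\to\infty}\frac1\theta\int\phi^2\Big(\frac{p_\theta'}{p_\theta}\Big)^2du=\int\phi^2(u)\,[H(k(0))-k(0)m(u)]\,du. \tag{13}$$
In particular, $k(0)m$ is determined a.e. up to an additive constant.

*Proof:* The ratio (12) is meromorphic in $\theta$. For small imaginary $\theta$ it does not change when $W$ is replaced by $Y$. Hence $p_\theta$ is determined.

The process $W$ is Lipschitz, with derivative
$$\dot W(t)=k(0)m(U(t))+\int_0^\infty k'(s)m(U(t-s))\,ds.$$
We first show that the integral here is nearly constant when $W$ is near its largest possible value $w_0=\int_0^\infty H(k(s))\,ds$. Put $V(s)=\overline m$ if $k(s)>0$ and $V(s)=\underline m$ otherwise. Since $k'=0$ a.e. on $\{k=0\}$, we have $(H\circ k)'=k'V$ a.e., so $\int_0^\infty k'V=-H(k(0))$. Also
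$$w_0-W=\int_0^\infty|k(s)|\,|V(s)-m(U(-s))|\,ds.$$
For every $L>0$ it follows that
$$|\dot W-k(0)m(U)+H(k(0))|\le L(w_0-W)+(\overline m-\underline m)\int_{\{|k'|>L|k|\}}|k'|. \tag{14}$$
The last integral tends to zero as $L\to\infty$.

Lemma 6, with small $t$ and large $T$, and (3) show that $P\{U\in A,W>w_0-\varepsilon\}>0$ for all $\varepsilon>0$ and all $A$ of positive measure. Thus, for almost every $u$, the essential supremum of $W$ given $U=u$ is $w_0$. This conditional distribution, weighted by $e^{\theta W}$ and normalized, concentrates at $w_0$ as $\theta\to\infty$. By (14),
$$g_\theta(u):=\frac{E\{\dot We^{\theta W}|U=u\}}{E\{e^{\theta W}|U=u\}}\to k(0)m(u)-H(k(0)) \tag{15}$$
boundedly and a.e.

Next apply Itô's formula to $\phi(U(t))e^{\theta W(t)}$ on $[0,1]$ and take expectations. Stationarity gives
$$\int(\phi''+d_\theta\phi'+\theta g_\theta\phi)\,p_\theta\,du=0.$$
Here $(d_\theta(u)+u)p_\theta(u)$ is the density of
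$$A\mapsto\int_0^1E\{1_A(U(t))b(t)e^{\theta W(t)}\}\,dt\Big/Ee^{\theta W},$$
so $|d_\theta(u)+u|\le b_0$. Dropping subscripts and putting $j=p'-dp$, we obtain
$$p'=dp+j,\qquad j'=-\theta gp$$
in the sense of distributions. Hence $j$, and then $p$, are locally absolutely continuous. At a zero of $p\ge0$ the derivative $p'$ exists and equals $j$, so $j$ would vanish there too. Gronwall's inequality would give $p\equiv0$. Therefore $p>0$.

The function $q=j/p$ satisfies $q'+q^2+dq=-\theta g$. Multiplying by $\phi^2$ and integrating, we find
$$\|\phi q\|_2^2=-\theta\int\phi^2g+\int\phi q\,(2\phi'-d\phi).$$
The last term is at most $C\|\phi q\|_2$ in absolute value, with $C$ independent of $\theta$. Thus $\|\phi q\|_2=O(\sqrt\theta)$, and that term is $o(\theta)$. Since $p'/p=q+d$, (13) follows from (15). ■

For a Gaussian input, each subsystem determines the other.

*Lemma 5:* Let the input be a stationary Gaussian process with zero mean, unit variance and continuous paths. Let its correlation function $\rho$ be positive and strictly decreasing on $[0,\infty)$. Suppose that a nondegenerate system $(k,m)$ and a system $(\tilde k,\tilde m)$ give the same distribution of $(U,Y)$. If $\tilde k=ck$ or $\tilde m=m/c+d$, with $c\ne0$, the systems are equivalent.

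*Proof:* Put $F(z)=Em(U+z)$ and $G(z)=E\{Ye^{zU-z^2/2}\}$. The exponential weight shifts the mean of $U(-t)$ to $z\rho(t)$, so
$$G(z)=\int_0^\infty k(t)F(z\rho(t))\,dt.$$
As $F$ is bounded and Lipschitz, Fubini's theorem gives, for $0<\operatorname{Re}\zeta<1$,
$$\int_0^\infty\frac{G(z)-G(0)}{z^{1+\zeta}}\,dz=K(\zeta)\Phi(\zeta), \tag{16}$$
where
$$K(\zeta)=\int_0^\infty k(t)\rho(t)^\zeta dt,\qquad\Phi(\zeta)=\int_0^\infty\frac{F(z)-F(0)}{z^{1+\zeta}}\,dz.$$
Both factors are analytic in the strip. The first is the Laplace transform of the image of $k(t)dt$ under the injective map $-\ln\rho$, so it vanishes identically only for $k=0$. If $\Phi\equiv0$, the analytic function $F$ is constant. Then so is $m$, because $F(z)e^{z^2/2}$ is the two-sided Laplace transform of $mf$.

Rescale the second system so that $c=1$. By (16), either $K(\Phi-\tilde\Phi)=0$ or $(K-\tilde K)\Phi=0$. In both cases $\tilde k=k$ and $\tilde m=m+d$ for some $d$. Equality of the means of $Y$ gives $d\int_0^\infty k=0$. ■

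The main theorem uses two conditions on systems $(k,m)$ and $(\tilde k,\tilde m)$.

**(A)** The limits $m_\infty$ and $\tilde m_\infty$ exist. Moreover, either $\kappa\ne0$, or both $k$ and $\tilde k$ are real analytic on $(0,\infty)$, as they are for state equations.

**(B)** Both $k$ and $\tilde k$ are absolutely continuous on $[0,\infty)$ with integrable derivatives, and $k(0)\ne0$.

Condition (A) with $\kappa\neq0$ admits all integrable impulse responses. Condition (B) admits all bounded Borel characteristics. The inequality $k(0)\neq0$ is also what [1] needs at $\lambda=0$ for its limit to be informative.

*Theorem 2:* Let a nondegenerate system $(k,m)$ and a system $(\tilde k,\tilde m)$, each with its own stationary input (2) and its own noise, give the same distribution of $(U,Y)$.

1. If both inputs are Ornstein–Uhlenbeck and (A) or (B) holds, the systems are equivalent.
2. For arbitrary bounded drifts, (A) implies $\tilde k=ck$, and (B) implies $\tilde m=m/c+d$, with $c\ne0$. If both hold, the systems are equivalent.

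*Proof:* Under (A), Lemma 3 and differentiation of (5) give
$$\kappa k=\tilde\kappa\tilde k,\qquad(\overline m-\underline m)|k|=(\overline{\tilde m}-\underline{\tilde m})|\tilde k|.$$
If $\kappa\ne0$, the first equality gives $\tilde k=ck$. In the analytic case the second gives $(\tilde k-ck)(\tilde k+ck)=0$ with some $c>0$, and one factor vanishes identically.

Under (B), Lemma 4 shows that $k(0)m-\tilde k(0)\tilde m$ is constant. Since $k(0)m$ is not constant, $\tilde k(0)\ne0$ and $\tilde m=m/c+d$.

If both conditions hold, rescale so that $\tilde k=k$. Then $\tilde m=m+d$, and equality of the means gives $d\int_0^\infty k=0$. This proves the second part. The first now follows from Lemma 5. ■

For monotone systems the input may be smooth. The next theorem covers, for example, $\rho(t)=e^{-t^2}$ and $\rho(t)=(1+t)e^{-t}$.

*Theorem 3:* Let the input be a stationary Gaussian process with zero mean, unit variance, continuous paths and a given correlation function satisfying $0<\rho(s+t)<\rho(s)\rho(t)$ for $s,t>0$. Two nondegenerate systems with nonnegative impulse responses and bounded nondecreasing characteristics that give the same distribution of $(U,Y)$ are equivalent.

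*Proof:* The function $\rho$ is strictly decreasing. In this proof put $\sigma^2(t)=1-\rho^2(t)$. Here $\underline w(t)=\overline mS(t)+\underline m\int_t^\infty k$.

Let $y<\underline w(t)$. For suitable $R,\delta>0$, the inequality $W\le y$ implies $\int_0^tk(s)1_{\{U(-s)<R\}}ds\ge\delta$. By Markov's inequality, for $x>R$,
$$P\{U\ge x,W\le y\}\le C\sup_{0<s\le t}P\{U(0)-\rho(s)U(-s)\ge x-R\}\le Ce^{-(x-R)^2/2\sigma^2(t)}.$$

Let $y>\underline w(t)$ and $\xi=U(0)-\rho(t)U(-t)$. Write $U(-s)=\gamma(s)\xi+\eta(s)$, where the process $\eta$ is independent of $\xi$ and
$$\gamma(s)=[\rho(s)-\rho(t)\rho(|s-t|)]/\sigma^2(t).$$
This function is positive for $s<t$ and negative for $s>t$. For fixed $\eta$, dominated convergence gives $W\to\underline w(t)$ as $\xi\to\infty$. Also $U(0)\ge\xi$ when $\eta(t)\ge0$. For large $x$, therefore,
$$P\{U\ge x,W\le y\}\ge\tfrac14P\{\xi\ge x\},$$
and $\xi$ has variance $\sigma^2(t)$.

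With these two bounds and $W\le w_\infty$, the proof of Lemma 3 determines $\underline w$, and hence $(\overline m-\underline m)k$. Lemma 5 completes the proof. ■

## VI. Sampling and convergence

Theorem 1 requires nothing of the sampling except $t_n\to\infty$. The same is true for algorithm (7). Write $m^\circ=m-\int mf$.

*Theorem 4:* Let $b=0$. Let the noise satisfy (4) and have its distribution in $\mathcal N$. Let the true system $(k,m)\in\mathcal S$ be nondegenerate, and let (A) or (B) hold for it and each $(\tilde k,\tilde m)\in\mathcal S$. If $t_n\to\infty$, then
$$\iint|\hat k_n(t)\hat m_n^\circ(u)-k(t)m^\circ(u)|\,f(u)\,du\,dt\to0\quad\text{in probability}. \tag{17}$$

*Proof:* The set $\mathcal N$ is weakly compact. We have
$$E|W-\tilde W|\le\|k\|_1\|m-\tilde m\|_{L^1(f)}+\|k-\tilde k\|_1\|\tilde m\|_{L^1(f)}.$$
Hence $\chi_{k,m,\nu}$ depends continuously on $(k,m,\nu)$ in the norm defined by (7).

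By mixing of $X$, (4) and independence, the autocovariance of $e^{i\xi U(t)+i\omega Y(t)}$ vanishes at infinity. Each unit interval contains at most one retained instant. Thus $\hat\chi_n$ converges in mean square to the true characteristic function, pointwise and hence in that norm. The fitted characteristic function converges to it in probability.

The loss in (17) is continuous on the compact set $\mathcal S\times\mathcal N$. By Theorem 2, it is zero wherever the characteristic function equals the true one. This gives (17). ■

For example, let $\mathcal S$ consist of all systems with $|k(t)|\le\alpha e^{-\beta t}$, $|m|\le\alpha$, and total variations of $k$ and $m$ at most $\alpha$. It is compact by Helly's theorem, and Theorem 4 applies to each nondegenerate member with $\kappa\ne0$.

An infinite horizon is also necessary, for any algorithm and any noise. Let $b=0$ and $t_n\le T$ for all $n$. Take two different impulse responses supported in $[0,1]$, both with integral one. Take two nonconstant nondecreasing characteristics that equal one on $(0,\infty)$ and are not affinely related. With positive probability, $U>0$ throughout $[-1,T]$. On this event the two systems produce identical data. No estimate of either subsystem can therefore converge in probability for both.

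Under the assumptions of Theorems 1 and 4, the good sequences are thus exactly the unbounded ones. They include both $t_n=\ln n$ and $t_n=n!$.

## VII. Convergence rate

We first bound the error of (6) for saturating characteristics.

*Theorem 5:* Let the input be (2) and $t_n\to\infty$. Let $0\le k(t)\le\alpha e^{-\beta t}$ with $\beta>0$. For some $R>0$, let $m=\underline m$ on $(-\infty,-R]$ and $m=\overline m$ on $[R,\infty)$. Let the noise samples be independent and bounded, and let both $P\{Z\le\underline z+\varepsilon\}$ and $P\{Z\ge\overline z-\varepsilon\}$ be at least $e^{-\gamma/\varepsilon}$ for some $\gamma>0$ and all small $\varepsilon$. Then, for every compact interval $I\subset(0,\infty)$, there is $C$ such that
$$P\{|\hat\mu_n(t)-\mu(t)|>C(\ln N_n)^{-1/2}\}\to0,$$
uniformly in $t\in I$ and in $k$.

*Proof:* Write $N=N_n$, $a=a_n$ and $T=(1+1/\beta)\ln a$. Constants below do not depend on $n$, on $k$, or on $\tau$ in a compact neighborhood of $I$.

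Apply Lemma 7 as in Theorem 1, now with instants $T+1$ apart, with $D_i=\{|X(r_i-T-1)|\le1\}$, and with only the earlier noise samples in $\mathcal G_{i-1}$. It shows that events of conditional probability at least $a^{-C}e^{a/2}/N$ on $D_i$ occur at some sampling instant with high probability. Since $\sigma^2(T)\ge1-a^{-2}$, this applies to $\{X(r_i)\ge a-2\}$. Together with (9), it gives, with high probability,
$$\Big|\max_jU_j-a\Big|\le C. \tag{18}$$

Place a sampling instant at zero. Let $R_1=R+b_0$ and $x=\sigma(\tau)(a-\gamma-1)$. Let $M$ be as in Lemma 2 with $\tau$ in place of $t$, and let $v(s)=e^{2s}-e^{-2\tau}$ be its variance. Given $\mathcal F_{-T-1}$, with $|X(-T-1)|\le1$, the following events are independent.

1. $-X\in[R_1,R_1+1]$ on $[-T,-\tau]$. Requiring a return to the middle third of this interval after each time unit shows that the probability is at least $e^{-CT}$, a fixed power of $1/a$.
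2. $M(0)\ge x$. The probability is at least $ca^{-1}e^{(\gamma+1)a}/N$.
3. The Brownian bridge $M(s)-M(0)v(s)/v(0)$ stays above $-1$. The probability is $1-e^{-2/v(0)}>1/2$.
4. $Z(0)\le\underline z+1/a$. The probability is at least $e^{-\gamma a}$.

With high probability, all four occur together at some sampling instant. They imply $U\le-R$ on $[-T,-\tau]$ and $e^sX(s)\ge xv(s)/v(0)-R_1-2$ on $[-\tau,0]$. Thus $U\ge R$ on $[-\tau+C/a,0]$. Since $\int_T^\infty k\le C/a$, we obtain
$$U(0)\ge\sigma(\tau)a-C,\qquad Y(0)\le\underline w(\tau)+\underline z+C/a.$$
Using $X$ instead of $-X$ in the first event and the upper edge of the noise in the fourth, we obtain a pair with the same bound on $U(0)$ and $Y(0)\ge\overline w+\overline z-C/a$. Here $\overline w=\overline m\int_0^\infty k$ is constant. For $\tau=t+C'/a$ with large $C'$, both pairs are selected in (6), by (18).

Conversely, $Y_i\le\overline w+\overline z$ almost surely. The proof of Lemma 1 now works with $\varepsilon=0$ and a uniform constant. For $\tau=t-C'/a$ with large $C'$, it shows, together with (18), that with high probability no selected pair has $Y_i<\underline w(\tau)+\underline z$. As $\underline w$ is uniformly Lipschitz, the theorem follows. ■

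For $t_n=n^p$ with $p>1$, the white-input model of [1] gives the rate $n^{-2/5}$ for the characteristic. For the step response under a correlated input, no algorithm attains any polynomial rate, even on a subclass of the systems in Theorem 5.

*Theorem 6:* Let $b=0$, $m(u)=\operatorname{sign}u$, and $\sum_ie^{-(t_{i+1}-t_i)}<\infty$. Let the noise samples be independent, with density $\psi$ proportional to $e^{-1/(1-z^2)}$ on $(-1,1)$. Let $\mathcal K$ consist of all $k$ supported in $[1,2]$ with $0\le k\le2$, so that $\mu=S$. There is $c>0$ such that, for all large $n$ and every estimate $\hat S$ based on $n$ pairs and their instants,
$$\sup_{k\in\mathcal K}\ \sup_{t\in[1,2]}P\{|\hat S(t)-S(t)|\ge c(\ln n)^{-3}\}\ge1/4.$$

*Proof:* The density $\psi$ satisfies the standard bounds $|\psi^{(j)}|\le C^{j+1}(j!)^2$. Integration by parts shows that its Fourier transform is $O(e^{-c\sqrt{|\omega|}})$. Also, $U(0)-e^{-1}U(-1)$ is Gaussian and independent of $(U(-1),Y)$. Uniformly in $k\in\mathcal K$, the characteristic function of $(U,Y)$ therefore satisfies
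$$|\chi_k(\xi,\omega)|\le Ce^{-c\xi^2-c\sqrt{|\omega|}}. \tag{19}$$

Let $L=\ln n$ and $A=2\sqrt L$. Reduce $U$ modulo $2A$ to $[-A,A)$, which changes it with probability at most $2n^{-2}$. As $|Y|<\pi$, the reduced pair has a density on $[-A,A)\times[-\pi,\pi)$ with Fourier coefficients $\chi_k(\pi j/A,l)$. By (19), for large $C_1$, the squared moduli of the coefficients outside the box $|j|\le C_1L$, $|l|\le C_1L^2$ sum to at most $n^{-4}$. The coefficients inside the box amount to $D=O(L^3)$ real numbers, each continuous in $k\in L^1$.

Divide $[1,2]$ into equal intervals $J_0,\dots,J_D$. For $0<\delta\le1$ and $\eta$ on the boundary of $[-1,1]^{D+1}$, put
$$k_\eta=\sum_{l=0}^D(1+\delta\eta_l)1_{J_l}.$$
By the Borsuk–Ulam theorem, a continuous map of this boundary into $\mathbb R^D$ takes equal values at some $\eta$ and $-\eta$. Choose $\eta$ so that the coefficients inside the box agree. By Parseval's identity and the Cauchy–Schwarz inequality, the distributions of one pair under $k_\eta$ and $k_{-\eta}$ are $O(n^{-2})$ apart in total variation. Since some $|\eta_l|=1$, the step responses differ by at least $\delta/(D+1)$ at an endpoint of $J_l$.

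It remains to compare whole samples. The $i$th pair depends only on $Z(t_i)$ and the input on $[t_i-2,t_i]$. Let $d_i=t_i-t_{i-1}\ge3$. The conditional distribution of $U(t_i-2)$ given $\mathcal F_{t_{i-1}}$ is Gaussian, and its expected total variation distance from the standard normal distribution is at most $Ce^{-d_i}$. Hence, for a large fixed $i_0$, replacing all pairs after the $i_0$th by independent ones changes the distribution of the sample by at most $1/8$.

Conditioning on the input shows that the distributions of the first $i_0$ pairs under $k_{\pm\eta}$ differ by at most $2\delta i_0\|\psi'\|_1$. Fix $\delta$ so that this is at most $1/8$. The total distance is then at most $3/8+O(1/n)\le1/2$. Every test between the two systems errs with probability at least $1/4$ under one of them. With that probability, the estimation error at the chosen endpoint is at least $\delta/(2D+2)$. ■

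## VIII. Example

Let $m(u)=\operatorname{sign}u$, $k(t)=\beta e^{-\beta t}$ and $Z=0$. Plot $Y_i$ against $U_i/\max_jU_j$. By Theorem 1, the lowest ordinate to the right of $x\in(0,1)$ converges to
$$1-2(1-x^2)^{\beta/2}.$$
The pole can be read from this curve. A dead time $d$ appears as a flat segment at height $-1$ ending at $x=\sigma(d)$.

The characteristic $(1/4+u^2)\operatorname{sign}u$ used in [1] is unbounded, but it is covered when the plant is driven by the bounded signal $\tanh U$. Our results then apply to $m\circ\tanh$, for which $\kappa=5/4$. The same device makes every continuous characteristic bounded, with a limit at infinity. Under (A) or (B), it is then recovered on the range of the applied signal.

## IX. Final remarks

Nonlinearity is what makes the scatter plot informative. For $m(u)=u$ and $b=0$, the pair $(U,W)$ is Gaussian, and its distribution depends on $k$ through only two numbers.

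Simultaneous measurement also matters. If $b=0$ and $k$ is supported in $[0,2\lambda]$, time reversal shows that $k(t)$ and $k(2\lambda-t)$ give the same distribution of $(U(0),Y(\lambda))$.

We have not settled identifiability for unbounded characteristics on the whole line, or for bounded ones when neither (A) nor (B) holds. The exact logarithmic exponent for the class in Theorem 6, which lies between $1/2$ and $3$, also remains open.

## Appendix

*Lemma 6:* Fix $0<t<T$, $\varepsilon>0$ and $A\in\mathbb R$. There is $c>0$ such that, for every $r$, the event
$$E=\Big\{\int_t^Tk(s)m(U(r-s))\,ds\ge\int_t^TH(k(s))\,ds-\varepsilon,\ \ U(r-t)\ge A\Big\}$$
satisfies $P(E|\mathcal F_{r-T})\ge c$ on $\{|X(r-T)|\le1\}$.

*Proof:* Take $r=0$. Choose Lebesgue points of $m$ at which its values are close to $\overline m$ and $\underline m$, and approximate $\{k>0\}\cap[t,T]$ by a finite union of intervals. This gives a step function $z$ on $[-T,-t]$, whose values are Lebesgue points of $m$, such that
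$$\int_t^Tk(s)m(z(-s))\,ds>\int_t^TH(k(s))\,ds-\varepsilon/2.$$
Changing $z$ on a short final interval, we may take its last value greater than $A$.

Let $D\in\mathcal F_{-T}$ have positive probability and lie in $\{|X(-T)|\le1\}$. Write $P_D=P(\cdot|D)$. For $\ell>0$ put
$$h=[\ell(z-U)+U-b]/\sqrt2.$$
Since $|h|\le C(1+|X|)$, Novikov's condition holds on all sufficiently short subintervals. This suffices for $\exp(\int h\,dB-\frac12\int h^2ds)$ to define a probability $Q$ equivalent to $P_D$ [14, Corollary 3.5.14]. Under $Q$, on $[-T,-t]$,
$$dU=\ell(z-U)\,ds+\sqrt2\,dB^Q,$$
where $B^Q$ is a Brownian motion.

Let $s>-T$ be a continuity point of $z$ and let $\ell\to\infty$. Given $U(-T)$, the variable $U(s)$ is Gaussian under $Q$, with variance asymptotic to $1/\ell$ and mean $z(s)+o(\ell^{-1/2})$. This is uniform over $|U(-T)|\le1+b_0$. As $z(s)$ is a Lebesgue point and $m$ is bounded, $E_Q|m(U(s))-m(z(s))|\to0$. By dominated convergence, $Q(E)\ge1/2$ for some $\ell$ independent of $D$ and $r$.

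For this $\ell$, the relative entropy of $Q$ with respect to $P_D$ equals $\frac12E_Q\int h^2ds$. It is bounded by a constant $C_1$ independent of $D$ and $r$. The entropy inequality
$$Q(E)\ln(1/P_D(E))\le C_1+\ln2$$
gives $P_D(E)\ge e^{-2C_1}/4$. As $D$ was arbitrary, the lemma follows. ■

*Lemma 7:* Let $\{\mathcal G_i\}$ be a filtration, $D_i\in\mathcal G_{i-1}$ and $E_i\in\mathcal G_i$ for $i\le J$. If $P(E_i|\mathcal G_{i-1})\ge p$ on $D_i$, then
$$P\Big\{\text{no }E_i\text{ occurs and }\sum_{i\le J}1_{D_i}\ge l\Big\}\le e^{-pl}.$$

*Proof:* Since $(1-p)e^p\le1$, the products $\prod_{i\le j}(1-1_{E_i})\exp(p1_{D_i})$ form a supermartingale starting at one. Apply Markov's inequality. ■

## References

[1] W. Greblicki, "Continuous-time Hammerstein system identification from sampled data," *IEEE Transactions on Automatic Control*, vol. 51, no. 7, pp. 1195–1200, 2006.

[2] W. Greblicki and M. Pawlak, *Nonparametric System Identification*. Cambridge: Cambridge University Press, 2008.

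[3] S. A. Billings and S. Y. Fakhouri, "Identification of systems containing linear dynamic and static nonlinear elements," *Automatica*, vol. 18, no. 1, pp. 15–26, 1982.

[4] R. A. González, M. van Haren, T. Oomen, and C. R. Rojas, "Sampling in parametric and nonparametric system identification: Aliasing, input conditions, and consistency," *IEEE Control Systems Letters*, vol. 8, pp. 2415–2420, 2024.

[5] Z. Zeng, Z. Yue, A. Mauroy, J. Gonçalves, and Y. Yuan, "A sampling theorem for exact identification of continuous-time nonlinear dynamical systems," arXiv:2204.14021, 2022.

[6] P. Dettling, R. Homs, C. Améndola, M. Drton, and N. R. Hansen, "Identifiability in continuous Lyapunov models," *SIAM Journal on Matrix Analysis and Applications*, vol. 44, no. 4, pp. 1799–1821, 2023.

[7] R. Schwank and M. Drton, "Non-parametric recovery of causal diffusion mechanisms from steady-state observations," arXiv:2606.30467, 2026.

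[8] T. Wittenstein, N. Leibovich, and A. Hilfinger, "Quantifying biochemical reaction rates from static population variability within complex networks," bioRxiv 2021.08.30.458258, 2021.

[9] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. New York: Springer, 1984.

[10] R. A. Davis, E. Mulrow, and S. I. Resnick, "Almost sure limit sets of random samples in $\mathbb R^d$," *Advances in Applied Probability*, vol. 20, no. 3, pp. 573–599, 1988.

[11] N. Mandache, "Exponential instability in an inverse problem for the Schrödinger equation," *Inverse Problems*, vol. 17, no. 5, pp. 1435–1444, 2001.

[12] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, pp. 469–478, 1989.

[13] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. New York: Springer, 2007.

[14] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. New York: Springer, 1991.
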